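# Bounded and Unbounded Bistability in Networks of Soft-threshold Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase diagrams of neural fields are usually organized around the linear instabilities of a homogeneous state. This is reliable only if competing attractors appear close to those instabilities. We determine how far away they can appear in the field theory of Forbes, Grossman, Avery, Goh and Ocker for soft-threshold integrate-and-fire neurons with threshold-linear intensity. For pulse coupling, with any delay and any even square-integrable spatial kernel, a linearly stable active equilibrium $v_+$ is globally attracting unless the coupling is within a factor $2v_+/(1+v_+)<2$ of an instability. This factor is optimal. For exponential synapses the optimal factor is less than $\pi$. For alpha-function synapses it is unbounded: if the synaptic and membrane time constants equal 1 and the delay satisfies $D\le1$, it has order $\min(v_+,1/D)$. In particular, with no delay and large drive $E$, uniform inhibition through these synapses supports a stable rhythm at strength of order $E^{1/2}$, while the Hopf bifurcation requires order $E^{2/3}$. We prove that bursting and steady firing also coexist between these two scales in the finite, all-to-all stochastic network, for times exponentially long in its size.

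**MSC codes.** 92B20, 92C20, 34K20, 93D10, 60G55

## 1. Introduction

Recurrent inhibition generates rhythms when it acts with a lag, whether from transmission delays or from synaptic rise times [4, 16]. These rhythms are usually located through the Hopf bifurcation of a steady state [5, 14]. They can also coexist with a stable steady state, as simulations and numerical continuation have shown in several inhibitory networks [2, 7]. Local analysis does not say how far this coexistence extends.

Forbes et al. [9] studied soft-threshold leaky integrate-and-fire (sLIF) neurons on a ring, using a neural field with a voltage-reset term [11]. For pulse coupling, they found numerically that the Hopf and Turing bifurcations are subcritical, with folds nearby and a narrow region of oscillatory bistability. They left open the coexistence of waves with other states [9, §3.5]. For exponential and alpha-function synapses they computed the instability curves, which resemble those of pulse coupling [9, §5.4]. It is natural to expect that bistability stays close to these curves in all three cases.

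We prove that this expectation is correct for two of the three synapses and false for the third. Let $\Gamma$ be the largest factor by which the coupling can fall short of a linear instability while the active equilibrium $v_+$ fails to attract every solution. The spatial kernel may be any even $L^2$ function, and the intensity is threshold-linear.

(Section 3.2) *Lower bounds on the coupling needed for bistability*, valid for every delay:

- (i) For pulse coupling, $\Gamma=2v_+/(1+v_+)$.
- (ii) For exponential synapses, $\Gamma<\pi$.

(Section 3.3) *A rhythm far from any instability*, for alpha-function synapses with unit time constant and delay $D\le1$:

- (iii) $\Gamma$ has order $\min(v_+,1/D)$.

(Section 3.4) *The stochastic network*, with the same synapses and all-to-all inhibition:

- (iv) At large drive and short delay, bursting and steady firing coexist for exponentially long times, over a range of couplings of unbounded relative width.

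Earlier stability results for delayed rate models include the local criterion of Marcus and Westervelt [10], the small-delay global criterion of Ye, Michel and Wang [17], and Lyapunov conditions on the kernel norm for neural fields [8]. These models have no reset term. Results (i) and (ii) use Popov's frequency method [1, 13], which has been applied to neural networks before [6]. The new points are the treatment of the reset, which yields the optimal constant in (i), and the examples (iii) and (iv).

## 2. The model

Throughout, $f(v)=(v-1)^+$, where $x^+=\max(x,0)$. The membrane time constant is 1 and the reset voltage is 0. The three synaptic profiles of [9] are

$$h_0=\delta_0,\qquad h_1(t)=\tau^{-1}e^{-t/\tau},\qquad h_2(t)=\tau^{-2}te^{-t/\tau},$$

all vanishing for $t<0$. With a delay $D\ge0$, the profile $h_m$ has transfer function

$$H(\lambda)=e^{-\lambda D}(1+\tau\lambda)^{-m}.$$

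Our microscopic example has $N$ neurons with uniform inhibition of strength $K>0$, including self-connections. Neuron $i$ has spike count $n_i$, with intensity $f(v_i(t^-))$, and

$$dv_i=(I-v_i)\,dt-v_i(t^-)\,dn_i,\qquad I(t)=E-K\int h_2(t-D-s)\,dn(s). \tag{2.1}$$

Here $n=N^{-1}\sum_i n_i$. A bar will denote an average over neurons.

### 2.1. Mean-field theory

The neural field of [9] is

$$\partial_tv=-v-vf(v)+E+J*f(v),\qquad x\in[-\pi,\pi), \tag{2.2}$$

where

$$(J*u)(x,t)=\iint J(x-y)\,h_m(s)\,u(y,t-D-s)\,dy\,ds .$$

We assume that $J\in L^2$ is real and even. Its coefficients $\hat J_k=\int e^{-ikx}J\,dx$ are then real and tend to zero. Initial histories are bounded and continuous. Solutions exist for all time, since $v+vf(v)$ has the sign of $v$ and $f$ grows linearly.

The choice $J\equiv-K/2\pi$, $m=2$ gives the mean-field approximation of (2.1). It is not an exact limit of (2.1), so statements about the network need their own proofs.

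## 3. Results

We write $c,C$ for positive absolute constants, and $\asymp$ for equality up to such constants.

### 3.1. Dispersion relation and stability margin

A constant $v_+>1$ is an equilibrium of (2.2) when

$$E=v_+^2-\hat J_0(v_+-1).$$

We may therefore use $v_+$ as a parameter in place of $E$. Its dispersion relation [9] is

$$\lambda+b=\hat J_kH(\lambda),\qquad b=2v_+ . \tag{3.1}$$

For any $b>0$, the argument and modulus of $(b+i\omega)/H(i\omega)$ increase with $\omega\ge0$. As $\hat J_k$ moves away from zero, roots of (3.1) thus first reach the imaginary axis at $\hat J_k=b$ and at $\hat J_k=-K_H(b)$, where

$$\arctan\frac{\omega_*}{b}+m\arctan(\tau\omega_*)+D\omega_*=\pi,\qquad K_H(b)=\sqrt{b^2+\omega_*^2}\,(1+\tau^2\omega_*^2)^{m/2}. \tag{3.2}$$

If $D=0$ and $m\le1$, there is no solution $\omega_*$, and we set $K_H=\infty$. The first threshold gives the saddle-node and Turing curves. The second gives the Hopf and Turing–Hopf curves.

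The *stability margin* is the factor by which the coupling can be increased, at fixed $v_+$, before an instability occurs:

$$G(J)=\sup\{\gamma>0:\ -K_H(2v_+)<\gamma\hat J_k<2v_+\ \text{for all }k\}.$$

Call $v_+$ *globally attracting* if every solution converges to it uniformly in $x$. For given $v_+,m,\tau,D$, define

$$\Gamma=\sup\{G(J):\ v_+\text{ is not globally attracting}\}.$$

### 3.2. Pulse and exponential synapses

**Theorem 3.1.** *Let $D\ge0$ and $\tau>0$. The equilibrium $v_+$ of (2.2) is globally attracting in each of the following cases.*

*(a) Either $m=0$ or $(1+v_+)\tau\le1$, and $-K_H(1+v_+)<\hat J_k<1+v_+$ for all $k$.*

*(b) Either $m=0$ and $G>2v_+/(1+v_+)$, or $m=1$ and $G>\pi v_+/(1+v_+)$.*

*(c) $|\hat J_k|<1+v_+$ for all $k$.*

*Moreover, $\Gamma\ge2v_+/(1+v_+)$ for every $m$. Hence equality holds for $m=0$, and $\Gamma<\pi$ for $m=1$.*

The proof is in Appendix 5.1. By (a), replacing $2v_+$ with $1+v_+$ in the dispersion relation turns it into a test for global attraction, for pulse coupling or sufficiently fast synapses. The test excludes all competing states, including standing and traveling waves.

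This accounts for the narrow bistable regions computed in [9]. For $m=0$ and $D>0$, differentiating (3.2) gives

$$K_H'(b)=\frac{K_H(1+bD)}{b+DK_H^2}\in(0,1),$$

because $K_H>b$ and $DK_H>\pi/2$. A stable $v_+$ can therefore coexist with another state only if some $\hat J_k$ is within $v_+-1$ of an instability threshold. That distance is the firing rate.

### 3.3. Alpha-function synapses

Now take $m=2$, $\tau=1$ and $0\le D\le1$. Equation (3.2) becomes

$$D\omega_*+\arctan(\omega_*/b)=2\arctan(1/\omega_*).$$

For $b\ge2$, it gives $1<\omega_*^2\le1+2b$, with equality on the right at $D=0$. Both arctangents are then comparable to their arguments, so $\omega_*^2\asymp b/(1+bD)$ and

$$K_H(2v_+)\asymp\frac{v_+^2}{1+v_+D}. \tag{3.3}$$

At $D=0$, the exact value is $K_H(b)=2(1+b)^2$.

Consider uniform inhibition, $J\equiv-K/2\pi$. Let $I$ be the common input, and let $Y=1-I/E$ be the inhibition in units of the drive. A solution starts *from rest* if its voltage is zero, with no firing, for $t\le0$.

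A solution *bursts* on a time interval if every subinterval of length $C_1\log K$ contains

- a time at which $Y\le1/4$, and
- a time at which $Y\ge2$ and the mean voltage is at most $-E$.

Here and below, $C_0$ and $C_1$ are sufficiently large absolute constants.

**Theorem 3.2.** *Let $m=2$, $\tau=1$, $0\le D\le1$, $E>1$ and $J\equiv-K/2\pi$. Suppose that*

$$C_0\sqrt E\le K\le E/C_0. \tag{3.4}$$

*(a) The solution of (2.2) started from rest bursts on $[0,\infty)$.*

*(b) If $D=0$, it converges to a homogeneous periodic orbit, which is orbitally asymptotically stable in (2.2).*

*(c) The equilibrium $v_+$ has margin $G\asymp(K^3/E^2+K^2D/E)^{-1}$.*

*If instead $0<K\le\sqrt{E/2}$, then $v_+$ is globally attracting.*

*Proof.* Parts (a) and (b) are proved in Appendices 5.2 and 5.3. Under (3.4), the relation $E=v_+^2+K(v_+-1)$ gives $v_+\asymp E/K$, so (c) follows from (3.3). If $K\ge1+v_+$, the same relation gives $E<2K^2$. The last statement therefore follows from Theorem 3.1(c). ∎

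Thus, for $D=0$ and $E\to\infty$, the least inhibition that supports a rhythm has order exactly $E^{1/2}$. The Hopf bifurcation occurs only at $K\sim2E^{2/3}$.

**Corollary 3.3.** *For $m=2$, $\tau=1$, $0\le D\le1$ and all $v_+>1$,*

$$\Gamma\asymp\frac{v_+}{1+v_+D}\asymp\min(v_+,1/D).$$

*Proof.* Since $K_H(b)>b$, Theorem 3.1(c) gives $\Gamma\le K_H(2v_+)/(1+v_+)$. If $v_+\ge C_0+1$, then $K=2C_0^2v_+$ satisfies (3.4), so $\Gamma\ge K_H(2v_+)/(2C_0^2v_+)$. For smaller $v_+$, use $\Gamma\ge1$. Now apply (3.3). ∎

The mechanism is that the voltage has two relaxation rates. Near $v_+$, the reset raises the rate to $2v_+$, so the voltage adds little lag to the inhibition. Below threshold the rate is 1. Once a burst has silenced the population, the inhibition has largely decayed by the time the voltage recovers, and another burst follows.

### 3.4. The stochastic network

Let $\beta=\sqrt{2/\pi}$, and let $\nu>0$ solve $\nu^2+K\beta\nu=E$. The *steady initial condition* is $v_i(0)=0$, with the synapses prepared by the constant-rate history $dn=\beta\nu\,dt$ on $t\le0$.

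**Theorem 3.4.** *Consider (2.1) with $\tau=1$, $0\le D\le1$ and $E>1$, and let $T\ge1$. Each of the following holds with probability at least $1-4T\sqrt E\,e^{-N/(4\sqrt E)}$.*

*(a) Under (3.4), the network started from rest bursts on $[0,T]$.*

*(b) Suppose that*

$$C_0\sqrt E\le K\le C_0^{-1}\min\{E^{2/3},(E/D)^{1/2}\}. \tag{3.5}$$

*From the steady initial condition, $|I/\nu^2-1|<1/2$ on $[0,T]$. In particular, $0<1-Y<3E/K^2$, and all voltages remain nonnegative.*

*(c) If $K\le\sqrt E/C_0$, the network started from rest has $Y\le1/4$ on $[0,T]$.*

The proof is in Appendix 5.4. Condition (3.5) implies (3.4). Throughout (3.5), the same network therefore sustains either behavior for a time exponential in $N$. The ratio of the endpoints of (3.5) tends to infinity as $E\to\infty$ and $D\to0$. Part (c) shows that the order $\sqrt E$ in (a) cannot be lowered.

**Remark 3.5.** The reset is responsible for the example. If the term $-vf(v)$ is deleted from (2.2), the dispersion relation has $b=1$. The proof of Theorem 3.1(a) then applies with $1$ in place of $1+v_+$, and without the term $r\rho$ in (5.2). For $m=0$ or $\tau\le1$, the active state of that classical field is thus globally attracting all the way to its first instability.

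## 4. Discussion

The instability curves of [9] determine the region of global attraction up to a bounded factor for pulse and exponential synapses. For alpha-function synapses they do not, although the curves look similar. This is consistent with the computations in [9], where folds were tracked only for pulse coupling.

The example is asymptotic. It requires high firing rates, and the constant $C_0$ from our proof is very large. We prove convergence to a periodic orbit only for $D=0$. For $0<D\le1$ we prove persistent bursting.

Theorem 3.1 concerns the field equation only. Its constant for pulse coupling is attained at the boundary of bistability with the quiescent state, so a smaller constant may hold for purely inhibitory kernels. The exact value of $\Gamma$ for exponential synapses also remains open.

## 5. Appendix

### 5.1. Global attraction

Set $a=1+v_+$.

**Lemma 5.1.** *Suppose there are $q\ge0$ and $0<\theta<1$ such that*

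$$\hat J_k\operatorname{Re}[(1-iq\omega)H(i\omega)]\le\theta(a+q\omega^2)\qquad\text{for all }k,\omega. \tag{5.1}$$

*Then $v_+$ is globally attracting.*

*Proof.* We may assume $q>0$. Indeed, passing from $q=0$ to a small $q>0$ adds at most $q(\omega^2+\hat J_k^2)/2$ to the left side, which is absorbed by increasing $\theta$.

Put $r=f(v)$, $r_+=v_+-1$, $\rho=r-r_+$ and $u=(1-v)^+$. Then $v=1+r-u$ and $v+vf(v)=(1+r)^2-u$. Equation (2.2) becomes

$$\mathcal L\rho:=\partial_t\rho+a\rho-J*\rho=\partial_tu+u-r\rho . \tag{5.2}$$

Considering $v>1$, $v<1$ and $v=1$ separately gives, almost everywhere,

$$(\rho+q\partial_t\rho)\,\mathcal L\rho=-r_+u-r\rho^2-\partial_t\Big[r_+u+q\Big(\frac{r_+\rho^2}{2}+\frac{\rho^3}{3}\Big)\Big].$$

The bracket is nonnegative because $\rho\ge-r_+$. The integral of the left side over the ring and over $[0,T]$ is therefore bounded above independently of $T$.

Let $\tilde\rho=\rho$ on $[0,T]$. Extend it by $(1+t)^+\rho(\cdot,0)$ for $t<0$ and by $e^{-(t-T)/q}\rho(\cdot,T)$ for $t>T$. Integrating over the ring and all $t\in\mathbb R$, set

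$$\mathcal N^2=\iint \big(a\tilde\rho^2+q(\partial_t\tilde\rho)^2\big).$$

Plancherel's theorem and (5.1) give

$$(1-\theta)\mathcal N^2\le\iint(\tilde\rho+q\partial_t\tilde\rho)\,\mathcal L\tilde\rho .$$

The integrand vanishes for $t>T$. By causality, the contribution from $t<0$ is independent of $T$. On $[0,T]$,

$$\mathcal L\tilde\rho-\mathcal L\rho=J*\big((\rho-\tilde\rho)\mathbf 1_{t<0}\big),$$

which is a fixed function, square-integrable over $t>0$. Hence $\mathcal N^2\le C'(1+\mathcal N)$ with $C'$ independent of $T$. So $\rho$ is square-integrable over $t>0$.

Since $J\in L^2$, it follows that $\|J*\rho(t)\|_\infty\in L^2(0,\infty)$. The function $v+vf(v)$ has slope at least 1, so

$$\|v(t)-v_+\|_\infty\le e^{-t}\|v(0)-v_+\|_\infty+\int_0^te^{s-t}\|J*\rho(s)\|_\infty\,ds\longrightarrow0 .\qquad∎$$

We choose $q$ by the classical device of tangency at the Hopf frequency [1].

**Lemma 5.2.** *Let $b>0$. Take $\alpha=1$ if $m=0$ or $b\tau\le1$, or take $\alpha=2/\pi$ if $m=1$. There is $q\in[0,1/b)$ such that*

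$$j\operatorname{Re}[(1-iq\omega)H(i\omega)]\le b+q\omega^2$$

*for all real $\omega$ and all real $j$ with $-\alpha K_H(b)\le j\le b$.*

*Proof.* It suffices to treat $\omega\ge0$ and the endpoints in $j$. For $j=b$, any $q\in[0,1/b)$ works, since $b\sqrt{1+q^2\omega^2}\le b+q\omega^2$. If $K_H=\infty$, then $\operatorname{Re}H\ge0$, and we take $q=0$. Assume from now on that $K_H<\infty$.

*Choice of $q$.* Let $\chi(\lambda)=\lambda+b+K_HH(\lambda)$. Then $\chi(i\omega_*)=0$ and $\chi'(i\omega_*)=A+i\omega_*B$, where

$$A=1+bD+\frac{m\tau(b+\tau\omega_*^2)}{1+\tau^2\omega_*^2},\qquad B=D+\frac{m\tau(1-b\tau)}{1+\tau^2\omega_*^2}.$$

Since $A>bB$, the choice $q=B^+/A$ lies in $[0,1/b)$. Put

$$F(\omega)=\operatorname{Re}[(1-iq\omega)\chi(i\omega)]=b+q\omega^2+K_H\operatorname{Re}[(1-iq\omega)H(i\omega)].$$

Then $F(\omega_*)=0$ and $F'(\omega_*)=\omega_*(B^+-B)\ge0$. We claim that

$$F\ge0\text{ on }[\omega_*,\infty),\qquad\text{and on }[0,\infty)\text{ if }B\ge0. \tag{5.3}$$

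*Proof of the claim.* Let $Q(\lambda)=(1+q\lambda)(1+\tau\lambda)^me^{\lambda D}$, and let $\Psi(\omega)$ be the increasing argument of $Q(i\omega)$. With $z=\omega^2$,

$$\frac{F}{|H|^2}=\Phi(z):=(b+qz)(1+\tau^2z)^m+K_HU(z),\qquad U(\omega^2)=\frac{Q(i\omega)+Q(-i\omega)}2 .$$

The function $U$ is entire of order at most $1/2$, with $U(0)=1$. Its zeros are positive, because $|Q(\lambda)|=|Q(-\lambda)|$ forces $\operatorname{Re}\lambda=0$. They are the simple zeros $z_1<z_2<\cdots$ at which $\Psi=\pi/2,\,3\pi/2,\dots$.

Hadamard's theorem gives $U=\prod_l(1-z/z_l)$, so $U'/U=\sum_l(z-z_l)^{-1}$. This sum has no nonreal zeros and decreases strictly between its poles. Thus $U'$ has one simple zero $z_l'$ in each gap $(z_l,z_{l+1})$, and no others. Applying Hadamard's theorem again,

$$U'=U'(0)\prod_l(1-z/z_l'),\qquad U'(0)<0.$$

It follows that $\Phi'$ is nondecreasing on $[0,z_1']$ and positive on $(z_1',z_2)$. If $U$ has only one zero, read $z_1'=z_2=\infty$.

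Since $qb<1$,

$$\Psi(\omega_*)=\pi-\arctan(\omega_*/b)+\arctan(q\omega_*)\in(\pi/2,\pi).$$

Hence $\omega_*^2<z_2$. The values of $F(\omega_*)$ and $F'(\omega_*)$ now give (5.3) for $\omega^2\le z_2$.

For larger $\omega$, note that $F$ has the sign of $\Lambda+K_H\cos\Psi$, where

$$\Lambda(\omega)=\frac{b+q\omega^2}{|H|\sqrt{1+q^2\omega^2}}$$

is nondecreasing because $qb<1$. We already know that $F\ge0$ at the point where $\Psi=\pi$. So $\Lambda\ge K_H$ from that point on, which proves (5.3).

*Conclusion.* If $m=0$ or $b\tau\le1$, then $B\ge0$, and we are done. It remains to treat $m=1$ with $B<0$, so that $q=0$, and $\omega<\omega_*$.

Write $-\operatorname{Re}H=|H|\sin\vartheta$, where $\vartheta=D\omega-\operatorname{arccot}(\tau\omega)\in[-\pi/2,\pi/2)$. Only $\vartheta>0$ matters. Both $\omega|H|$ and $\vartheta/\omega$ increase with $\omega$, so

$$-\operatorname{Re}H\le|H|\vartheta\le(|H|\vartheta)\big|_{\omega_*}\le\frac\pi2(|H|\sin\vartheta)\big|_{\omega_*}=\frac{\pi b}{2K_H}.\qquad∎$$

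*Proof of Theorem 3.1.* Since $\hat J_k\to0$, the strict inequalities in (a) and (c) are uniform in $k$. Lemma 5.2 with $b=a$ gives (5.1) in case (a). The choice $q=0$ gives it in case (c).

In case (b), take $b=2v_+$. The hypothesis reads $G>b/(\alpha a)$. So $b\hat J_k/(a\theta)\in[-\alpha K_H(b),b]$ for some $\theta<1$ and all $k$. Lemma 5.2 bounds the left side of (5.1) by

$$\theta\frac ab(b+q\omega^2)\le\theta(a+q\omega^2).$$

Finally, take $J$ constant with $\hat J_0=1+v_+$. Then $E=1$, so $v\equiv1$ is a second equilibrium, while $G=2v_+/(1+v_+)$. This is the boundary of the bistable region found in [11]. ∎

### 5.2. Persistent bursting

Write $h(t)=te^{-t}\mathbf 1_{t\ge0}$, $\epsilon=K/E$ and $\kappa=K/\sqrt E$. Under (3.4), $\epsilon$ is small, and both $\kappa$ and $\sqrt E=\kappa/\epsilon$ are large.

The next lemma is deterministic and applies to both the field and the network. The function $R$ represents the total voltage removed by resets, per neuron.

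**Lemma 5.3.** *Assume (3.4) and $0\le D\le1$. Let $n$ and $R$ be nondecreasing, right-continuous functions on $[0,T]$ that vanish at 0. Define $Y$ and $\bar v$ by*

$$Y(t)=\epsilon\int_0^th(t-D-s)\,dn(s),\qquad d\bar v=\big(E(1-Y)-\bar v\big)dt-dR,\qquad \bar v(0)=0.$$

*Writing $\Delta$ for an increment over $(t,t']$, suppose that:*

- *(H1) $\bar v\le5\sqrt E$, and $\Delta n\le2E$ whenever $t'-t\le1$;*
- *(H2) $(\Delta R)^2\le\big(25E+10E^{3/2}(t'-t)\big)\Delta n$;*
- *(H3) if $\delta>0$ and $\bar v\le-\delta E$ on $[t,t')$, then $\Delta n\le\Delta R\le13/\delta$.*

*Then $(Y,\bar v)$ bursts on $[0,T]$.*

*Proof.* Let $W=1-\bar v/E$, so that $dW=(Y-W)\,dt+dR/E$. With $w(t)=th(t)/2$, variation of constants gives

$$W(t)\ge\epsilon\int_0^tw(t-D-s)\,dn(s). \tag{5.4}$$

Fix $M=4e^{20}$, $\ell=1/(4M)$ and $\delta=\ell/8$. Call a time $t_0$ *ready* if $W(t_0)\le1+\delta$ and the spikes in $[0,t_0]$ contribute at most $1/4$ to $Y(t)$ for every $t\ge t_0$. Time 0 is ready. We follow the solution from a ready time $t_0$, for as long as time remains in $[0,T]$.

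*Step 1: a burst occurs.* We claim that $\epsilon\Delta n\ge M$ on $(t_0,t_0+\ell]$. Otherwise $Y\le1/4+M\ell=1/2$ on that interval. By (H1), $W\ge1-5/\sqrt E$, so

$$\frac{\Delta R}{E}=\Delta W+\int_{t_0}^{t_0+\ell}(W-Y)\,dt\ge\frac\ell2-\delta-\frac{10}{\sqrt E}\ge\frac\ell4 .$$

Since $25\le\ell\sqrt E$, (H2) gives $\epsilon\Delta n\ge\kappa\ell/176\ge M$. This is a contradiction.

*Step 2: the population is silenced.* Both $h$ and $w$ are at least $e^{-20}/2$ on $[1,20]$. By Step 1 and (5.4), $Y\ge2$ and $W\ge2$ on $[t_0+3,t_0+20]$.

*Step 3: the voltage recovers.* Let $t_1$ be the first time after $t_0+3$ at which $W\le1+\delta$. By (H3), both $\epsilon\Delta n$ and $\Delta R/E$ are at most $1/16$ on $(t_0+3,t_1]$.

By (H1), $Y\le CK$, and the spikes up to time $t_0+3$ contribute at most $CK(1+u)e^{-u}$ to $Y(t_0+3+u)$. On $(t_0,t_0+3]$, (H1) and (H2) give $\Delta R\le CE^{5/4}$, so $W(t_0+3)\le CK$. Until $t_1$, therefore,

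$$W(t_0+3+u)\le CK(1+u)^2e^{-u}+1/8 .$$

Thus $20\le t_1-t_0\le C\log K$.

*Step 4: $t_1$ is ready.* For $s\le t_0+3$, we have $t_1-D-s\ge16$. Hence, for $t\ge t_1$,

$$h(t-D-s)\le h(t_1-D-s)\le w(t_1-D-s)/8 .$$

By (5.4), the spikes up to time $t_0+3$ contribute at most $W(t_1)/8\le3/16$ to $Y(t)$. Those in $(t_0+3,t_1]$ contribute at most $1/16$.

Ready times therefore recur with gaps at most $C\log K$. Each has $Y\le1/4$ and is followed by the interval in Step 2. ∎

*Proof of Theorem 3.2(a).* The solution is homogeneous and satisfies $v\le\sqrt E$. Take $dn=f(v)\,dt$ and $dR=vf(v)\,dt$. Then (H1) is immediate. The bounds $\Delta R\le\sqrt E\,\Delta n$ and $\Delta R\le E(t'-t)$ give (H2). In (H3), both increments vanish. ∎

### 5.3. The stable periodic orbit

We prove Theorem 3.2(b). For $D=0$, homogeneous solutions obey

$$\dot v=E(1-Y)-v-vf(v),\qquad\dot Y=Z-Y,\qquad\dot Z=\epsilon f(v)-Z. \tag{5.5}$$

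We show that the return map on $\Sigma=\{v=1,\ 0\le Y,Z\le1/8\}$ is a contraction. Put $\eta=\kappa^{-1/2}$. Then $\eta$ is small and $\eta\sqrt E$ is large.

*The burst.* Start on $\Sigma$ at $t=0$. Since $\epsilon f(v)\le\kappa$,

$$Z\le\frac18+\frac{t}{\eta^2},\qquad Y\le\frac18+\frac{t^2}{2\eta^2}.$$

On $[0,\eta]$ we thus have $\dot v\ge E/4-v^2$, and so

$$v\ge\tfrac12\sqrt E\tanh(\sqrt E\,t/2). \tag{5.6}$$

It follows that $Z\ge c/\eta$ on $[\eta/2,1]$, and then that $Y\ge2$ on $[C\eta,1]$. On the latter interval, $\dot v\le-E$ while $v\ge1$. The first return of $v$ to 1 therefore occurs at a time $t_1\in(\eta,C\eta]$.

On $[\eta/2,t_1]$ we have $Z\asymp1/\eta$ and $\dot Y\ge c/\eta$. On $[0,t_1]$,

$$\ddot v+2v\dot v=-E\dot Y. \tag{5.7}$$

If $\dot v(t_1)=0$, then (5.7) would force $v<1$ just before $t_1$. So $\dot v(t_1)<0$.

*A bound on the response.* Define

$$P(s)=\int_s^{t_1}\exp\Big(-2\int_s^tv\Big)dt .$$

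By (5.6), the integrand is at most $4e^{-\sqrt E(t-s)}$ for $t\le\eta$, and it decreases in $t$. Thus $P\le C/\sqrt E$ on $[0,\eta/2]$.

Solve (5.7) for $\dot v$ and use $\int_0^{t_1}\dot v=0$. This gives

$$\int_0^{t_1}\dot YP\,ds=\frac{\dot v(0)P(0)}{E}\le \frac{C}{\sqrt E} .$$

Since $\dot Y\ge-1$ before $\eta/2$ and $\dot Y\ge c/\eta$ afterwards,

$$\int_0^{t_1}P\,ds\le C\eta/\sqrt E. \tag{5.8}$$

Let $(\tilde v,\tilde Y,\tilde Z)$ solve the variational equation, with $\tilde v(0)=0$ and $|\tilde Y(0)|,|\tilde Z(0)|\le1$. Its first component obeys $\dot{\tilde v}=-2v\tilde v-E\tilde Y$. Hence

$$V(t):=\epsilon\int_0^t|\tilde v|\le K\int_0^tP|\tilde Y|,\qquad|\tilde Z|\le1+V,\qquad|\tilde Y|\le1+t_1V .$$

By (5.8), $K\int_0^{t_1}P\le C/\eta$. Gronwall's inequality now gives, on $[0,t_1]$,

$$|\tilde Y|\le C,\qquad|\tilde Z|\le C/\eta,\qquad|\tilde v|/E\le C\eta . \tag{5.9}$$

*The silent phase.* Let $W=1-v/E$ and $W_*=1-1/E$. At $t_1$, the values $Y_1,Z_1$ satisfy $W_*<Y_1<Z_1$ and $Z_1\asymp1/\eta$. While $v<1$, the solution at time $t_1+u$ is

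$$(W,Y,Z)=e^{-u}\big(W_*+Y_1u+\tfrac12Z_1u^2,\ \ Y_1+Z_1u,\ \ Z_1\big).$$

Since $e^u-1-u\le u^2e^u/2$, we have $W>W_*$ for $0<u\le\log Z_1$. The first return to $W_*$ thus occurs at some $u=S>\log Z_1$, and it satisfies $Z_1S^2e^{-S}\le2$. At that time $0<Y,Z\le4/S$ and $\dot W\le-1/2$. The orbit therefore returns transversally to the interior of $\Sigma$.

The vector field is continuous and the crossing at $t_1$ is transversal, so variations pass through it without a jump. By (5.9), the variations of $W,Y,Z$ at $t_1$ are at most $CZ_1$. After the linear flow for time $S$,

$$|\tilde W|\le C,\qquad|\tilde Y|+|\tilde Z|\le C/S.$$

The variation of the return time is then $O(1)$, and $\dot Y,\dot Z=O(1/S)$ at the return. So the return map has derivative $O(1/S)=O(1/\log\kappa)$. It is a contraction of the square $\Sigma$, and its fixed point gives an attracting periodic orbit. The solution from rest meets $\Sigma$ at $Y=Z=0$, so it converges to that orbit.

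*Spatial perturbations.* All locations receive the same input, so $\max_xv-\min_xv$ decays at least as fast as $e^{-t}$. Thus $(v(0,t),Y,Z)$ solves (5.5) with a forcing bounded by $e^{-t}$ times the initial spread. Near the orbit, successive returns follow the contraction up to small, geometrically decaying errors. This proves orbital asymptotic stability in (2.2). ∎

### 5.4. The stochastic network

#### 5.4.1. Bursting

We use the Poisson embedding of [3]. Let $\Pi_i$ be independent unit-rate Poisson processes on $\mathbb R\times\mathbb R_+$. Neuron $i$ fires at $s>0$ when $\Pi_i$ has a point $(s,\zeta)$ with $\zeta<f(v_i(s^-))$. Define

$$X_i(t)=\min\{\zeta+E(t-s):(s,\zeta)\in\Pi_i,\ s\le t\}.$$

Then $f(v_i(t))\le X_i(t)$. To see this, note that $v_i^+$ rises at speed at most $E$. If $f(v_i(t))>\zeta+E(t-s)$, then $v_i$ and its left limits exceed $1+\zeta$ on $[s^+,t]$, where $s^+=\max(s,0)$. For $s\le0$ this contradicts $v_i(0)=0$. For $s>0$ it forces a reset at $s$, again a contradiction.

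For fixed $t$, the variables $X_i^2/(2E)$ are independent standard exponentials. Markov's inequality applied to $\exp(\sum_iX_i^2/4E)$ gives

$$\mathbb P\big(\overline{X^2}>9E\big)\le2^Ne^{-9N/4}\le e^{-N}.$$

Apply this on a time grid of spacing $E^{-1/2}$. Between grid points, each $v_i^+$ rises by at most $\sqrt E$. With probability at least $1-2T\sqrt E\,e^{-N}$, we obtain

$$\overline{(v^+)^2}\le25E\quad\text{on }[0,T]. \tag{5.10}$$

On this event we check the hypotheses of Lemma 5.3, with $dR=N^{-1}\sum_iv_i(t^-)\,dn_i$.

(H1) follows from (5.10) and the fact that interspike intervals are at least $1/E$.

For (H2), integrate $d(v_i^+)^2\le2Ev_i^+dt-v_i(t^-)^2dn_i$ to get

$$\frac1N\sum_i\int_t^{t'}v_i(s^-)^2\,dn_i\le25E+10E^{3/2}(t'-t).$$

Then apply the Cauchy–Schwarz inequality.

For (H3), we first bound the empirical variance. Let $s\in[0,t]$ minimize $\int_s^te^{u-t}I(u)\,du$, and call the minimum $\underline v$. Integrating from a neuron's last reset, or from time 0, gives $v_i(t)\ge\underline v$. Integrating from $s$ gives $v_i(t)\le v_i^+(s)+\underline v$, since resets only lower the voltage. By (5.10), the variance is at most $25E$.

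The variance is nonincreasing between spikes. A spike from voltage $v_i>1$ changes it by

$$-\frac{v_i^2}{N}+\frac{2\bar vv_i}{N}-\frac{v_i^2}{N^2}.$$

This is at most $-2\delta Ev_i/N$ when $\bar v\le-\delta E$. Hence $2\delta E\,\Delta R\le25E$, and clearly $\Delta n\le\Delta R$. This proves (H3), and with it Theorem 3.4(a). ∎

#### 5.4.2. Steady firing

The next lemma compares the spike count with its quasi-static value, using a perturbed test function in the sense of [12]. In the lemma, $\nu\ge1$ is arbitrary.

**Lemma 5.4.** *Write $I=\nu^2(1+\xi)$, and assume that $\mu=K/\nu^2$ is below a small absolute constant. Suppose that $v_i(0)=0$, $\xi(0)=0$, and the history has a constant rate in $[0,\nu]$. Let $\sigma$ be the first time at which $|\xi|=1/2$. With probability at least $1-4Te^{-N/(4\nu)}$, for all $0\le t\le\min(\sigma,T)$,*

$$n(t)=\int_0^t\big(\beta\sqrt I+O(1+|\dot\xi|)\big)ds+\psi(t),\qquad|\psi|\le C,\quad\psi(0)=0, \tag{5.11}$$

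$$n(t)-n(t-u)\le C(1+\nu u),\qquad0\le u\le1. \tag{5.12}$$

*Proof.* Before $\sigma$, the input is positive, so $x_i=v_i/\sqrt I\ge0$. For $x\ge0$, let

$$\phi(x)=\beta\int_0^\infty e^{-xu-u^2/2}\,du .$$

This function satisfies

$$\phi(0)=1,\qquad\phi'=x\phi-\beta,\qquad0<\phi\le1,\qquad x\phi\le\beta,\qquad|x\phi'|\le1 .$$

By (2.1),

$$d\big(n_i-\phi(x_i)\big)=-\phi'(x_i)\Big(\sqrt I-x_i-\frac{x_i\dot I}{2I}\Big)dt+\phi(x_i(t^-))\,dn_i .$$

Compensate the last term, using $f(v_i)=\sqrt I\,x_i-\min(v_i,1)$, and average over neurons. This gives

$$n(t)=\overline{\phi(x(t))}-1+\int_0^t\big(\beta\sqrt I+O(1+|\dot\xi|)\big)ds+\mathcal M(t).$$

The martingale $\mathcal M$, stopped at $\sigma$, has jumps at most $1/N$. Its predictable variation grows at rate at most $\beta\sqrt I/N\le\nu/N$.

We use Bernstein's inequality [15]: a martingale starting at zero, with jumps bounded by $j$ and predictable variation at most $V$, leaves $(-1,1)$ with probability at most $2e^{-1/(2V+2j)}$. With the stated probability, $\mathcal M$ therefore stays within 1 of $\mathcal M(l)$ on $[l,l+1]$ for every integer $0\le l<T$.

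On that event, $\tilde{\mathcal M}(t)=\int_0^te^{s-t}d\mathcal M$ is bounded by an absolute constant, by integration by parts on each unit interval. Since $\mathcal M=\tilde{\mathcal M}+\int_0^t\tilde{\mathcal M}\,ds$, this proves (5.11).

Let $L$ be the supremum of $|\dot\xi|$ up to $\min(\sigma,T)$. It is finite, since there are finitely many spikes. By (5.11) and the assumption on the history,

$$n(t)-n(t-u)\le C+C(\nu+L)u .$$

As $\dot\xi=-\mu\int h'(t-D-s)\,dn(s)$, we get $L\le C\mu(\nu+L)$. Hence $L\le\nu$, which gives (5.12). ∎

*Proof of Theorem 3.4(c).* Apply the lemma with $\nu=\sqrt E$, so that $\xi=-Y$. By (5.12), $Y\le CK/\sqrt E\le1/4$ up to $\min(\sigma,T)$. So $\sigma>T$. ∎

*Proof of Theorem 3.4(b).* Now let $\nu^2+K\beta\nu=E$. Then $\nu\le\sqrt E\le K$ and $E/(2K)\le\nu\le E/(\beta K)$. In particular $\nu\ge1$, and (3.5) gives

$$\mu_D:=\mu(1+\nu D)\le\frac{4K^3}{E^2}+\frac{2K^2D}{E}\le\frac6{C_0^2}.$$

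Work on the event of Lemma 5.4, up to time $\min(\sigma,T)$. In the sense of distributions,

$$(\partial_t+1)^2\xi=-\mu\big(\dot n(t-D)-\beta\nu\big),\qquad\xi(0)=\dot\xi(0)=0 .$$

Put

$$\psi_D=\psi-n(t)+n(t-D)+\beta\nu D,\qquad p=\dot\xi+\xi+\mu\psi_D .$$

Then $p(0)=0$, and $\mu|\psi_D|\le C\mu_D$ by (5.12). By (5.11), the function $p$ is absolutely continuous, and

$$\dot\xi=p-\xi+O(\mu_D),\qquad\dot p=-p-\Omega g(\xi)+O\big(\mu_D(1+|p|)\big).$$

Here $g(\xi)=\sqrt{1+\xi}-1$ and $\Omega=\beta K/\nu\ge\beta$.

Let $\mathcal E=p^2/2+\Omega\int_0^\xi g$. For $|\xi|\le1/2$, we have $\xi^2/6\le\int_0^\xi g\le\xi g(\xi)$. Therefore

$$\dot{\mathcal E}\le-p^2-\Omega\,\xi g(\xi)+C\mu_D(\Omega+p^2)\le-\mathcal E+C\mu_D\Omega .$$

Since $\mathcal E(0)=0$, it follows that $\xi^2\le C\mu_D<1/4$. Hence $\sigma>T$. Finally,

$$0<1-Y=\frac IE\le\frac{3\nu^2}{2E}<\frac{3E}{K^2}.\qquad∎$$

## References

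[1] M. A. Aizerman and F. R. Gantmacher, *Absolute Stability of Regulator Systems*, Holden-Day, 1964.

[2] H. Bi, M. Segneri, M. di Volo, and A. Torcini, *Coexistence of fast and slow gamma oscillations in one population of inhibitory spiking neurons*, arXiv:1907.00230.

[3] P. Brémaud and L. Massoulié, *Stability of nonlinear Hawkes processes*, Ann. Probab., 24 (1996).

[4] N. Brunel and V. Hakim, *Fast global oscillations in networks of integrate-and-fire neurons with low firing rates*, Neural Comput., 11 (1999).

[5] Q. Cormier, E. Tanré, and R. Veltz, *Hopf bifurcation in a mean-field model of spiking neurons*, arXiv:2008.11116.

[6] D. Danciu and V. Răsvan, *On Popov-type stability criteria for neural networks*, Electron. J. Qual. Theory Differ. Equ. (2000).

[7] F. Devalle, A. Roxin, and E. Montbrió, *Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks*, arXiv:1705.09205.

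[8] G. Faye and O. Faugeras, *Some theoretical and numerical results for delayed neural field equations*, Phys. D, 239 (2010).

[9] L. Forbes, J. Grossman, M. Avery, R. Goh, and G. K. Ocker, *Coherent dynamics in networks of soft-threshold integrate-and-fire neurons on the ring*, arXiv:2508.21177.

[10] C. M. Marcus and R. M. Westervelt, *Stability of analog neural networks with delay*, Phys. Rev. A, 39 (1989), 347.

[11] G. K. Ocker, *Republished: Dynamics of stochastic integrate-and-fire networks*, Phys. Rev. X, 13 (2023), 041047.

[12] G. C. Papanicolaou, D. Stroock, and S. R. S. Varadhan, *Martingale approach to some limit theorems*, Duke Univ. Math. Ser. III, 1977.

[13] V. M. Popov, *Absolute stability of nonlinear systems of automatic control*, Autom. Remote Control, 22 (1961).

[14] A. Roxin and E. Montbrió, *How effective delays shape oscillatory dynamics in neuronal networks*, arXiv:0905.0701.

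[15] S. van de Geer, *Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes*, Ann. Statist., 23 (1995).

[16] C. van Vreeswijk, L. F. Abbott, and G. B. Ermentrout, *When inhibition not excitation synchronizes neural firing*, J. Comput. Neurosci., 1 (1994).

[17] H. Ye, A. N. Michel, and K. Wang, *Global stability and local stability of Hopfield neural networks with delays*, Phys. Rev. E, 50 (1994), 4206.
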